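# Histogram Models with Many Bands: Approximating the Adversarial Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the histogram model for robust portfolio optimization, an adversary distributes return shortfalls among $K$ bands, subject to lower and upper band counts and to $H$ tier budgets. Bienstock gave a fully polynomial approximation scheme for this problem for fixed $K$ and $H$, long-only portfolios and no idiosyncratic errors. For fixed $H$, we give a randomized scheme that is polynomial in $K$ and meets every constraint exactly, provided that only a fixed number of bands are *rigid*. A band is rigid if it has a positive lower count, or lies above a band whose two counts differ by less than $H$. Unless NP = RP, this threshold cannot be lowered to $H-2$. For fixed $K$, we give a deterministic scheme for any number of noncrossing tiers. Both schemes allow idiosyncratic errors. They also allow short positions, with the error then measured against the gross shortfall.

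## 1 Introduction

The histogram model [B07] describes uncertain asset returns by an approximate distribution of their shortfalls. Relative shortfalls are classified into $K$ bands, and band $i$ must receive between $n_i$ and $N_i$ of the $n$ assets. The total shortfall is limited on each of $H$ sets of assets, called tiers. A further parameter $\Omega$ bounds the idiosyncratic errors.

Finding the worst scenario for a given portfolio $x$ is the *adversarial problem*. Theorem 2.3 of [B07] states that, if $x\ge 0$, $\Omega=0$, and $K$ and $H$ are fixed, the worst shortfall can be approximated within relative error $\epsilon$ in polynomial time. The bound given there is $(n^{K+3}/\epsilon)^{2^H}$, up to a factor depending on $K$ and $H$, and it is expected there that any improved bound will still be exponential in both parameters.

### 1.0.1 This paper

We show that $K$ can be replaced in the exponent by the number $R\le K$ of rigid bands, at the price of randomization. For example, if there are no lower counts and every band can hold $H$ assets, then $R=0$. Our running time is then $(L/\epsilon)^{O(H)}$, where $L$ is the size of the input. In this case $K$ leaves the exponent, and $2^H$ becomes $O(H)$ even for overlapping tiers.

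Two further results complement this one. Lower counts may be present in every band, if they leave a margin in each tier and each band has $H$ spare places. And for fixed $K$ and noncrossing tiers, $H$ leaves the exponent. None of the algorithms needs $\Omega=0$ or $x\ge0$. With short positions the error is relative to the gross shortfall (Definition 2.1).

Section 1.1 reviews earlier work. Section 2 states the model and the theorems and outlines the method. Section 3 shows that the main hypotheses cannot be dropped. The algorithms and their proofs are in the Appendix.

### 1.1 Band models and budgeted assignment

The histogram model refines the single-band model of Bertsimas and Sim [BS04]. Büsing and D'Andreagiovanni [BD13] allow any number of bands but no tiers. They show that a worst-case scenario can then be found by a minimum-cost flow computation.

With tiers, the adversary faces an assignment problem with $H$ budgets. Matching with one budget has a polynomial approximation scheme [BBGS11], and even an efficient one [DKS23a], but neither is polynomial in $1/\epsilon$. Knapsack under a laminar matroid has a fully polynomial scheme based on a tree recursion [DKS23b]. Our result on noncrossing tiers uses a recursion of the same kind, with the profit scaling of [IK75].

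For a fixed number of budgets, Papadimitriou and Yannakakis [PY00] combine rounding with the exact matching algorithm of Mulmuley, Vazirani and Vazirani [MVV87]. Their scheme is fully polynomial, but it may exceed each budget by a factor $1+\epsilon$. Grandoni and Zenklusen [GZ10] remove the violation for independence systems. They guess about $H/\epsilon$ elements, and show that a good solution survives when the remaining budgets are slightly reduced.

#### 1.1.1 Critique

A scenario that exceeds a tier budget lies outside the uncertainty set, so the cut it generates for the portfolio problem may be invalid. Guessing elements avoids this, but puts $1/\epsilon$ in the exponent. No general method can be both fully polynomial and exactly feasible, because the knapsack problem with two budgets has no fully polynomial scheme unless P = NP [MC84].

It is tempting to repair a small violation by scaling all shortfalls down. This fails, since an asset at the lower end of its band would drop into the band below, which may be full. Section 3 shows that this obstruction alone makes the problem hard. Our main observation is that $H$ spare places per band are enough to overcome it.

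## 2 Our work

### 2.1 Histogram model

The data are rational, with total bit size $L$:

- weights $x_j$ and nominal returns $\bar\mu_j\ge0$, for $1\le j\le n$;
- band limits $0=\gamma_0<\gamma_1<\dots<\gamma_K\le1$, and integer counts $0\le n_i\le N_i\le n$;
- tiers $T_1,\dots,T_H$ with budgets $B_h\ge0$, and a bound $\Omega\ge0$.

In the notation of [B07], $B_h=(1-\Lambda_h)\sum_{j\in T_h}\bar\mu_j$. We assume $n\ge2$ and $K,H\ge1$, and that $1/\epsilon\ge 2$ is an integer.

Let $I_i=[\gamma_{i-1},\gamma_i]$ for $0\le i\le K$, where $\gamma_{-1}=0$. Thus $I_0=\{0\}$, and "band 0" holds the assets that are in no band. A *scenario* gives each asset a band $b_j$, a relative shortfall $t_j$ and an idiosyncratic error $\omega_j$. The *shortfall* of asset $j$ is $s_j=\bar\mu_j(t_j+\omega_j)$, and we write $s(T)=\sum_{j\in T}s_j$. The adversarial problem is

$$V^*=\max\ x^Ts \tag{1}$$

subject to

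$$b_j\in\{0,\dots,K\},\quad t_j\in I_{b_j}\qquad\text{for all } j, \tag{2}$$

$$n_i\le|\{j:b_j=i\}|\le N_i\qquad\text{for } 1\le i\le K, \tag{3}$$

$$\omega\ge0,\quad \sum_j\omega_j\le\Omega,\quad t_j+\omega_j\le1\qquad\text{for all } j, \tag{4}$$

$$s(T_h)\le B_h\qquad\text{for } 1\le h\le H. \tag{5}$$

This is program (18)–(27) of [B07], written in terms of shortfalls. The worst-case return is $\bar\mu^Tx-V^*$.

**Definition 2.1** *The gross shortfall $G$ is the largest value of $\sum_j|x_j|s_j$ over optimal scenarios. A scenario is $\epsilon$-optimal if it is feasible and $x^Ts\ge V^*-\epsilon G$.*

If $x\ge0$ then $G=V^*$, and this is the usual guarantee $x^Ts\ge(1-\epsilon)V^*$.

**Definition 2.2** *Band $i\ge 1$ is* roomy *if $N_i\ge n_i+H$. It is* free *if $n_i=0$ and bands $1,\dots,i-1$ are all roomy. Otherwise it is* rigid*. The number of rigid bands is $R$.*

As in [B07], a *class* is a maximal set of assets that belong to the same tiers. The number of classes is $C\le2^H$.

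### 2.2 Approximation schemes

Our main result is the following.

**Theorem 2.3** *There is a randomized algorithm for (1)–(5) that runs in time*

$$(L/\epsilon)^{O(H)}\,(n^R/\epsilon)^{O(C)},$$

*where the second factor is absent if $R=0$. It never outputs an infeasible scenario. If the problem is feasible, it outputs an $\epsilon$-optimal scenario with probability at least $1/2$. In particular, for fixed $H$ and $R$ it is fully polynomial with $K$ part of the input.*

Say that the lower counts *leave margin* $\sigma\in(0,1]$ if

$$\sum_{i=1}^K\ \sum_{j\in S_i\cap T_h}\bar\mu_j\gamma_{i-1}\le(1-\sigma)B_h$$

for every tier $h$ and all disjoint sets of assets $S_1,\dots,S_K$ with $|S_i|=n_i$.

**Theorem 2.4** *Suppose bands $1,\dots,K-1$ are roomy and the lower counts leave a given margin $\sigma$. Then the guarantees of Theorem 2.3 can be achieved in time $(L/(\sigma\epsilon))^{O(H)}$, whatever the value of $R$.*

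A *tier tree of degree $\kappa$* is a rooted tree whose leaves are the assets and whose internal nodes have between $2$ and $\kappa$ children. We require each tier to be the union of the leaf sets of some children of a single node.

**Theorem 2.5** *Given a tier tree of degree $\kappa$, a deterministic algorithm finds an $\epsilon$-optimal scenario, or proves infeasibility, in time $(n^K/\epsilon)^{O(\kappa)}L^{O(1)}$.*

#### 2.2.1 Comments on the theorems

(i) All constants in the $O(\cdot)$ terms are absolute. The success probability can be raised by repetition. Randomness is used only to solve exact matching problems.

(ii) If any two tiers are disjoint or nested, their inclusion tree can be refined to a tier tree of degree 2. So for fixed $K$, Theorem 2.5 is fully polynomial for any number of noncrossing tiers. The bound in [B07] for this case has $H$ in the exponent.

(iii) Every instance has a tier tree of degree $\max\{2,C\}$: build a binary tree on each class and, if $C>1$, join these under a root. Hence Theorem 2.5 contains Theorem 2.3 of [B07].

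(iv) The instances in Tables 6 and 7 of [B07] have $R=0$. Those in Tables 8 and 9 have lower counts in every band, so $R=K$. Their tiers are noncrossing, and (ii) applies.

(v) The proof in [B07] assumes that an asset at an end of its band may be taken to be at the upper end. This can fail. If $n_2=n$ and a tier containing all assets has budget $\gamma_1\sum_j\bar\mu_j$, with $\bar\mu>0$, every asset must be at a lower end. By (iii), the theorem stated there is unaffected.

### 2.3 General solution methodology

We follow the plan of [GZ10]: show that some near-optimal solution leaves slack in the budgets, then let this slack absorb the rounding errors of the method in [PY00]. The new step is that the slack can be obtained without guessing any assets. Put

$$\eta=\frac{\epsilon^2}{16n^2H}. \tag{6}$$

**Lemma 2.6** *Consider an instance with at most $n$ assets and at most $H$ tiers. Suppose $x\ge0$, all $n_i=0$, and $N_i\ge H$ for $i<K$. Then some feasible scenario has $x^Ts\ge(1-\epsilon)V^*$ and $s(T_h)\le(1-\eta)B_h$ for all $h$.*

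To prove this, we reduce the budgets and allow them to be exceeded at a linear penalty. Suppose an extreme optimal solution of the penalized problem exceeds $r\ge1$ of the reduced budgets. We show that all but $H-r$ assets then sit at the *upper* end of their bands. We lower one asset in each exceeded tier. Room for these assets is made by relabeling assets at upper ends, which changes no shortfall.

Rigid bands cause a second difficulty. The shortfalls that they force cannot be reduced, and may be exponentially larger than the available slack. We show that an asset that can carry such a shortfall contributes almost nothing in a free band. These assets can therefore be separated from the matching problem and handled by dynamic programming, with no rounding of their shortfalls.

## 3 Necessity of the hypotheses

**Theorem 3.1** *The following hold with $x\ge0$ and $\Omega=0$.*

*(a) Fix $H\ge2$. Unless P = NP, there is no fully polynomial scheme for instances with disjoint tiers, all $n_i=0$, $N_1=H-2$, and $N_i=H$ for $i\ge2$.*

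*(b) Deciding feasibility is NP-hard for two disjoint tiers, even if every band is roomy.*

*(c) Unless P = NP, there is no fully polynomial scheme for $K=1$ and $n_1=0$ when $H$ is part of the input.*

*In (a) and (c), randomized schemes as in Theorem 2.3 are excluded unless NP = RP.*

Thus $H$ cannot be replaced by $H-2$ in Definition 2.2, lower counts cannot be ignored, and $H$ must be bounded in Theorem 2.3. Part (b) is analogous to the hardness of perfect matching with two budgets [GZ10].

*Proof.* Take an instance of Subset Sum [GJ79], with positive integers $c_1,\dots,c_m$ and target $0<c_0\le\sum_{k=1}^m c_k$. Let

$$D=H\sum_{k=1}^mc_k+2H+1,\qquad A=c_0+\sum_{k=1}^mD^k.$$

Let $w_1<\dots<w_{2m}$ be the numbers $D^k$ and $D^k+c_k$ for $1\le k\le m$. Take $H$ copies of each. This gives $M=2mH$ numbers, with some total $W\ge A$.

When a subcollection is added in base $D$, no carries occur. So a subcollection with sum $A$ contains exactly one number for each $k$, and exists if and only if the Subset Sum instance is solvable.

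Put $w_{2m+1}=w_{2m}+1$, $Q=2Mw_{2m+1}$ and $K=2m+1$. For $i\ge1$ let $\gamma_i=(Q+w_i)/(2Q)$, so that $\frac12<\gamma_i\le\frac12+\frac1{4M}$. Create $M$ *main* assets with $\bar\mu_j=x_j=1$. Tier $T_1$ contains $m$ of them and $T_2$ contains the rest, with

$$B_1=\frac{mQ+A}{2Q},\qquad B_2=\frac{(M-m)Q+W-A}{2Q}.$$

Then $B_1+B_2=H\sum_{i=1}^{2m}\gamma_i$, which lies between $M/2$ and $M/2+1/4$.

Suppose each of the bands $2,\dots,K$ receives $H$ main assets. The lower ends already add up to $B_1+B_2$. Hence both budgets hold if and only if all main assets are at lower ends and the corresponding numbers $w_i$ in $T_1$ add up to $A$. Such a placement therefore exists if and only if the Subset Sum instance is solvable.

For (b), take $H=2$, $n_1=0$, $n_i=2$ for $i\ge2$, and all $N_i=4$. The lower counts force a placement of the kind just described.

For (a), use the stated counts and add $H-2$ extra assets with $\bar\mu_j=1$ and $x_j=4$. Each forms its own tier, with budget $1/4$. An extra asset contributes at most 1, and contributes only if it is in band 1. If the Subset Sum instance is solvable, then $V^*\ge M/2+H-2$.

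Suppose it is not solvable. If a main asset is in band 1, at most $H-3$ extra assets are, and the value is at most $M/2+1/4+H-3$. Otherwise some main asset is in band 0, and the value is at most $(M-1)(\frac12+\frac1{4M})+H-2$. In both cases the value is at most $M/2+H-2-1/4$. So $\epsilon=1/(4M+4H)$ decides Subset Sum.

For (c), take a graph and an integer $k$. The vertices are assets with $\bar\mu_j=x_j=1$, and the edges are tiers with budget 1. Let $\gamma_1=1$ and $N_1=k$. Then $V^*=k$ if there is an independent set of size $k$, and $V^*\le k-1$ otherwise. ∎

## 4 Conclusion

For a fixed number of tiers, a finer histogram does not by itself make the adversarial problem harder to approximate. The difficulty comes from lower counts and from bands with few spare places.

Three questions remain open. We do not know whether $H-1$ spare places suffice, or whether a single tier admits a fully polynomial scheme for arbitrary counts. We also do not give deterministic versions of Theorems 2.3 and 2.4, although any deterministic polynomial algorithm for bipartite exact matching would provide them.

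## A Appendix

### A.1 Creating slack

We first show that $H$ assets can be lowered at will, provided that all other assets are at upper ends.

**Lemma A.1** *Suppose all $n_i=0$ and $N_i\ge H$ for $i<K$. Let $(b,t)$ satisfy (2)–(3), and let $X$ be a set of at most $H$ assets with $t_j=\gamma_{b_j}$ for all $j\notin X$. Let $0\le t'\le t$, with $t'_j=t_j$ for $j\notin X$. Then $(b',t')$ satisfies (2)–(3) for some $b'$.*

*Proof.* For $j\in X$ choose $b'_j\le b_j$ with $t'_j\in I_{b'_j}$, taking $b'_j\ge1$ whenever $b_j\ge1$. Let

$$c_i=|\{j\in X:\ b'_j\le i<b_j\}|,$$

so that $c_0=c_K=0$. Let $\xi_i$ and $\tau_i$ count the assets with $b_j=i$ inside and outside $X$, respectively. Put $m_i=\min\{\tau_i,c_i\}$.

For each $i$, give the label $i+1$ to $m_i$ of the assets $j\notin X$ with $b_j=i$. This respects (2), because $\gamma_i\in I_{i+1}$. The other assets outside $X$ keep their labels. The new count in band $i\ge1$ is

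$$(\xi_i+c_i-c_{i-1})+(\tau_i-m_i+m_{i-1})\le\xi_i+c_i+\tau_i-m_i.$$

If $m_i=c_i$, the right side is $\xi_i+\tau_i\le N_i$. Otherwise $m_i=\tau_i<c_i$, so $i<K$, and the right side is $\xi_i+c_i\le|X|\le H\le N_i$. ∎

**Proof of Lemma 2.6.** If $V^*=0$, the zero scenario will do, so assume $V^*>0$. Assets in a tier with $B_h=0$ have no shortfall in any feasible scenario. We put them in band 0 with $\omega_j=0$, and delete them and the tier. So assume all $B_h>0$.

*The penalized problem.* Let $\mathcal X$ be the compact set of scenarios that satisfy (2)–(4) and $s(T_h)\le2B_h$ for all $h$. Take a scenario in $\mathcal X$ and an asset $j$. Halving $t_j$ and $\omega_j$, and setting all other assets to zero, gives a feasible scenario, because each band up to $b_j$ can hold an asset. Hence $x_js_j\le 2V^*$, and $x^Ts\le2nV^*$ on $\mathcal X$. Define

$$e_h=\max\Big\{0,\ \frac{s(T_h)}{B_h}-(1-\eta)\Big\},\qquad \Phi=x^Ts-\frac{\epsilon V^*}{2H\eta}\sum_he_h .$$

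An optimal scenario has all $e_h\le\eta$, so the maximum of $\Phi$ on $\mathcal X$ is at least $(1-\epsilon/2)V^*>0$. Every maximizer therefore satisfies

$$x^Ts\ge(1-\epsilon/2)V^*,\qquad e_h\le2nV^*\cdot\frac{2H\eta}{\epsilon V^*}=\frac{\epsilon}{4n}. \tag{7}$$

In particular $s(T_h)<2B_h$.

Among the maximizers, keep those with smallest $\sum_j\omega_j$. Among these, keep those with lexicographically largest $t$. Finally choose one with smallest $\sum_jb_j$. Let $E=\{h:e_h>0\}$. If $E$ is empty we are done, so assume $|E|\ge1$.

Call an asset in band $i\ge1$ *high* if $t_j=\gamma_i$, *low* if $t_j=\gamma_{i-1}$, and *inner* otherwise. Band 1 has no low asset, since it could be relabeled 0. For each $i\ge2$, pair as many low assets of band $i$ as possible with distinct high assets of band $i-1$. Let $F$ consist of the inner assets and the paired low assets.

*Claim 1: $|F|\le H-|E|$.* Each $j\in F$ has $t_j<\gamma_{b_j}\le1$. It also has $\omega_j=0$. Otherwise we could transfer a small amount from $\omega_j$ to $t_j$, which preserves $s$ and reduces $\sum_j\omega_j$.

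Suppose $|F|>H-|E|$. Then some vector $d\ne0$, supported on $F$, satisfies $\sum_{j\in T_h}\bar\mu_jd_j=0$ for all $h\notin E$. For small $\alpha>0$, replace $t$ by $t+\alpha d$ or by $t-\alpha d$. Whenever a paired low asset moves down, exchange its label with that of its partner. The partner has not moved, and its value lies in both bands. Thus both new scenarios are in $\mathcal X$.

Under these moves $e_h$ stays zero for $h\notin E$, and changes linearly for $h\in E$. So the two new values of $\Phi$ average to the maximum, and both scenarios are maximizers. They have the same $\omega$ as before, and one of them has a lexicographically larger $t$. This contradiction proves Claim 1.

*Claim 2: every low asset is paired.* Otherwise let $i\ge2$ be the first band with an unpaired low asset. Band $i-1$ is full, or we could relabel that asset and reduce $\sum_jb_j$. The inner and low assets of band $i-1$ belong to $F$, by the choice of $i$. Its high assets are all paired, with distinct members of $F$ in band $i$. So $|F|\ge N_{i-1}\ge H$, contradicting Claim 1.

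*The repair.* For each $h\in E$ choose an asset of $T_h$ with largest shortfall, and let $Y$ be the set of chosen assets. Multiply $t_j$ and $\omega_j$ by $1-\epsilon/2$ for $j\in Y$. By Claims 1 and 2, Lemma A.1 applies with $X=F\cup Y$ and supplies valid labels.

For $h\in E$ we had $s(T_h)>(1-\eta)B_h\ge B_h/2$. So $s(T_h)$ decreases by at least $\epsilon B_h/(4n)$, which is at least $e_hB_h$ by (7). No shortfall increases, so now $s(T_h)\le(1-\eta)B_h$ for all $h$. The value is at least $(1-\epsilon/2)^2V^*\ge(1-\epsilon)V^*$. ∎

We now return to general instances. Put $a_i=\gamma_{i-1}$ if band $i$ is rigid, and $a_i=0$ if it is free or $i=0$.

**Lemma A.2** *Suppose (1)–(5) is feasible. There are nonnegative rationals $G^*\le G$ and $\lambda_1,\dots,\lambda_H$, of size polynomial in $L$, and a feasible scenario such that:*

*(a) $x^Ts\ge V^*-2\epsilon G^*$, and $|x_j|s_j\le G^*$ for all $j$;*

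*(b) $\sum_j\omega_j\le(1-\eta)\Omega$, and $s(T_h)\le B_h-\eta\lambda_h$ for all $h$;*

*(c) $s_j-\bar\mu_ja_{b_j}\le\lambda_h$ whenever $j\in T_h$.*

*Proof.* Take an optimal scenario $(b^*,t^*,\omega^*)$ in which $(t^*,\omega^*)$ is a vertex of the polytope obtained by fixing $b=b^*$. It has size polynomial in $L$. Put $G^*=\sum_j|x_j|s^*_j$.

Let $k$ be the first band that is not roomy, or $k=K$ if there is none. Let $Z$ consist of all assets in bands above $k$, together with exactly $n_i$ assets from each band $1\le i\le k$. All assets of $Z$ are in rigid bands. Let $J=\{j\notin Z:x_j>0\}$.

Define a residual instance on the assets $J$. It has bands $1,\dots,k$, with lower counts 0 and upper counts $N_i-n_i$. Its tiers are $T_h\cap J$, with budgets $s^*(T_h\cap J)$, and its error bound is $\sum_{j\in J}\omega^*_j$. It satisfies the hypotheses of Lemma 2.6. Let $V'$ be its optimal value.

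Any feasible residual scenario extends to a feasible scenario of the original instance, by using the optimal scenario on $Z$ and zero elsewhere. Assets outside $Z\cup J$ have $x_j\le0$. Hence

$$\sum_{j\in Z}x_js_j^*+V'\ \le\ V^*\ \le\ \sum_{j\in Z\cup J}x_js^*_j\ \le\ \sum_{j\in Z}x_js_j^*+V',$$

and equality holds throughout. In particular $V'=\sum_{j\in J}|x_j|s_j^*$.

We build the required scenario as follows.

- On $J$, take the scenario of Lemma 2.6 and multiply each $\omega_j$ by $1-\eta$.
- For $j\in Z$, keep the band $i=b^*_j$, and put $t_j=a_i+(1-\eta)(t^*_j-a_i)$ and $\omega_j=(1-\eta)\omega_j^*$.
- Set all other assets to zero.

This scenario satisfies (2)–(4), with $\sum_j\omega_j\le(1-\eta)\Omega$. Define

$$\beta_h=\sum_{j\in T_h\cap Z}\bar\mu_ja_{b^*_j},\qquad \lambda_h=s^*(T_h\cap J)+\sum_{j\in T_h\cap Z}\big(s^*_j-\bar\mu_ja_{b^*_j}\big).$$

Then

$$s(T_h)\le\beta_h+(1-\eta)\lambda_h,\qquad \beta_h+\lambda_h\le B_h, \tag{8}$$

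which gives feasibility and (b).

All terms in $\lambda_h$ are nonnegative. For $j\in Z$ we have $s_j\le s_j^*$. For $j\in J$, feasibility in the residual instance gives $x_js_j\le V'\le G^*$, and $s_j\le s^*(T_h\cap J)$ if $j\in T_h$. This proves (c) and the second part of (a).

Finally, the value on $J$ is at least $(1-\eta)(1-\epsilon)V'\ge(1-2\epsilon)V'$, and the value on $Z$ changes by at most $\eta\sum_{j\in Z}|x_j|s^*_j$. This proves the first part of (a). ∎

### A.2 The adversarial problem with many bands

In this section we prove Theorem 2.3. We use one known algorithm.

**Lemma A.3** [MVV87] *Let a bipartite multigraph have integer edge weights between $0$ and $W$, and let a target weight be given. There is a randomized algorithm, polynomial in $W$ and the size of the graph, that returns a perfect matching of exactly the target weight or reports failure. If such a matching exists, it succeeds with probability at least $1/2$.*

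The result in [MVV87] concerns a prescribed number of red edges. To obtain the form above, replace an edge of weight $w$ by a path with $2w+3$ edges, and color $w$ of its odd-numbered edges red.

Given a number $V\ge0$, put $u=\epsilon V/n$ and $p_j=|x_j|\bar\mu_j$. Let $\theta_j=u/p_j$ if $p_j>0$, and $\theta_j=0$ otherwise.

**Definition A.4** *An* option *for asset $j$ is a triple $(i,t,\omega)$, with $t=\gamma_{i-1}+k\theta_j$ and $\omega=k'\theta_j$ for integers $0\le k,k'\le n/\epsilon$, such that*

$$t\in I_i,\qquad 0\le\omega\le\Omega,\qquad t+\omega\le1,\qquad p_j(t+\omega)\le V. \tag{9}$$

*Its shortfall is $s=\bar\mu_j(t+\omega)$. A* selection *for a set of assets chooses one option for each of them.*

We record two elementary facts.

**(F1)** Any triple satisfying (9) can be turned into an option in the same band by rounding $t$ and $\omega$ down. This changes $x_js_j$ by at most $2u$. If $\theta_j=0$ we use $(i,\gamma_{i-1},0)$, and then $x_js_j=0$ both before and after.

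**(F2)** If two lists of at most $n$ numbers $z$ have the same sum of $\lfloor z/v\rfloor$, then their sums differ by at most $nv$. Below, a denominator $v=0$ occurs only when $z=0$, and we then take the quotient to be 0.

We now state the algorithm. Afterwards we explain Step 3, bound the running time, and prove validity.

**Step 0.** Let $P$ be a polynomial in $L$ such that each of the numbers $G^*,\lambda_h$ in Lemma A.2 is either zero or in $[2^{-P},2^P]$. Run Steps 1–4 for every choice of

$$V,\ell_1,\dots,\ell_H\in\{0\}\cup\{2^k:\ k\in\mathbb Z,\ |k|\le P\}.$$

Write $\ell(j)=\min\{\ell_h:j\in T_h\}$, with $\ell(j)=\infty$ if $j$ is in no tier.

**Step 1.** Call asset $j$ *heavy* if some rigid band $i$ satisfies

$$p_ja_i\le V\qquad\text{and}\qquad\bar\mu_ja_i>(n/\epsilon)\,\ell(j). \tag{10}$$

Otherwise call it *light*. For a heavy asset, keep only the option $(0,0,0)$ and the options of the form $(i,a_i,0)$ with $i$ rigid. For a light asset, keep only the options with $s\le(1+n/\epsilon)\ell(j)$.

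The *signature* of an option is the integer vector consisting of:

- for each rigid band, a 1 if the option uses that band, and a 0 otherwise;
- the numbers $\lfloor x_js/u\rfloor$ and $\lfloor n\omega/(\eta\Omega)\rfloor$;
- for light assets only, one entry for each tier $h$, equal to $\lfloor2ns/(\eta\ell_h)\rfloor$ if $j\in T_h$, and to 0 otherwise.

The signature of a selection is the sum of the signatures of its options.

**Step 2.** For each class and each attainable signature, find a selection for the heavy assets of that class with that signature and smallest total shortfall. To do so, add the assets one at a time, keeping one best selection for each signature.

**Step 3.** For each possible signature, use Lemma A.3 to search for a selection for the light assets with that signature and with at most $N_i$ assets in each band $i\ge1$.

**Step 4.** Form every combination of one selection from Step 3 and one selection per class from Step 2. Test each against (2)–(5), and record those that are feasible.

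**Step 5.** Output the recorded scenario with largest $x^Ts$, if there is one.

In Step 3, one side of the graph has $N_i$ copies of each band $i\ge1$, and $n$ copies of band 0. The other side has the light assets, and enough dummy vertices to make the sides equal. Each option gives an edge from its asset to every copy of its band. Dummy vertices are joined to all copies by edges of weight zero. The perfect matchings then yield exactly the selections that obey the upper counts.

Add $n/\epsilon$ to the entry $\lfloor x_js/u\rfloor$ of every option, so that all entries are nonnegative, and adjust the target accordingly. Encode each signature as one integer in a mixed radix system, where each radix exceeds $n$ times the largest entry in that position. No carries occur, so the weight of a matching determines its signature.

Next we bound the running time. Step 0 has $L^{O(H)}$ cases, and each asset has $O(Kn^2/\epsilon^2)$ options. Apart from the $R$ band indicators, a signature has at most $H+2$ entries. For a single option these are $O(n^2/(\epsilon\eta))$ in absolute value. So the number of targets in Step 3, and the largest edge weight, are at most $(n+1)^R(nH/\epsilon)^{O(H)}$.

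Step 2 keeps $O((n+1)^Rn^2/\epsilon)$ selections per class, and Step 4 combines $C$ such lists. If $R=0$ there are no heavy assets, and each list contains only the empty selection. All numbers have size polynomial in $L$ and $\log(1/\epsilon)$. This gives the bound in Theorem 2.3.

Finally we prove validity. By Step 4, any output is feasible. Suppose the problem is feasible, and take the scenario of Lemma A.2. Consider a case of Step 0 with

$$G^*\le V\le2G^*,\qquad\lambda_h\le\ell_h\le2\lambda_h\quad\text{for all } h.$$

By Lemma A.2(a), every asset satisfies (9). By Lemma A.2(c),

$$s_j\le\bar\mu_ja_{b_j}+\ell(j). \tag{11}$$

We convert this scenario into one that uses only the options kept in Step 1.

Let $j$ be light. If $b_j$ is rigid, then $p_ja_{b_j}\le V$, so the second inequality in (10) fails for $i=b_j$. If $b_j$ is not rigid, then $a_{b_j}=0$. In both cases (11) gives $s_j\le(1+n/\epsilon)\ell(j)$. So rounding by (F1) produces an option that was kept.

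Let $j$ be heavy. Give it the option $(b_j,a_{b_j},0)$ if $b_j$ is rigid, and $(0,0,0)$ otherwise. By (11), its shortfall decreases by at most $\ell(j)$. For the band $i$ in (10),

$$|x_j|\,\ell(j)\le(\epsilon/n)\,p_ja_i\le u.$$

So $x_js_j$ changes by at most $u$.

Call the resulting scenario $\hat S$. No shortfall or error has increased, and the counts in rigid bands are unchanged. Counts in free bands have not increased, and these bands have no lower counts. Thus $\hat S$ is feasible and satisfies Lemma A.2(b). Its value is at least $V^*-2\epsilon G^*-2nu$.

With probability at least $1/2$, Step 3 finds a selection with the same signature as the light part of $\hat S$. For each class, Step 2 provides a selection with the same signature as the heavy part of $\hat S$ in that class, and with no larger total shortfall. Step 4 forms their combination $S$. We check that $S$ is feasible.

- *Counts.* In rigid bands, $S$ and $\hat S$ have equal counts. Free bands contain only light assets, and Step 3 enforces their upper counts.
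- *Errors.* By (F2), $S$ has $\sum_j\omega_j\le(1-\eta)\Omega+\eta\Omega=\Omega$. The remaining conditions in (2) and (4) hold for every option.
- *Tiers.* Each tier is a union of classes, so its heavy assets have no larger total shortfall than in $\hat S$. By (F2), the shortfall of its light assets is larger by at most $\eta\ell_h/2\le\eta\lambda_h$. By Lemma A.2(b), constraint (5) holds.

By (F2) again, the values of $S$ and $\hat S$ differ by at most $nu$. Since $nu=\epsilon V\le2\epsilon G^*$, the value of $S$ is at least

$$V^*-2\epsilon G^*-3nu\ \ge\ V^*-8\epsilon G.$$

Running the algorithm with $\epsilon/8$ in place of $\epsilon$ proves Theorem 2.3. ∎

### A.3 Lower counts with a margin

**Proof of Theorem 2.4.** After reducing $\sigma$ by a factor of at most 2, we may assume that $1/\sigma$ is an integer. In the proof of Lemma A.2 we now have $k=K$, so $Z$ contains exactly $n_i$ assets from each band. Hence $\beta_h\le(1-\sigma)B_h$, and (8) gives

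$$s(T_h)\le(1-\eta)(\beta_h+\lambda_h)+\eta\beta_h\le(1-\eta\sigma)B_h .$$

Modify the algorithm of Section A.2 as follows.

- Enumerate only $V$, and treat every asset as light.
- Keep the options of asset $j$ that have $s\le B_h$ for all tiers $T_h$ containing $j$.
- Use $\lfloor ns/(\eta\sigma B_h)\rfloor$ as the entry for such a tier, and omit the band indicators.
- Enforce the lower counts in the graph: for each band $i\ge1$, leave $n_i$ of its copies nonadjacent to the dummy vertices.

Perfect matchings now yield exactly the selections that satisfy (3). Signatures have $H+2$ entries, each polynomial in $n$, $H$, $1/\epsilon$ and $1/\sigma$. This gives the running time.

Round the scenario of Lemma A.2 by (F1). With probability at least $1/2$, the algorithm finds a selection with the same signature. By (F2), its tier shortfalls are larger by at most $\eta\sigma B_h$, and its total error by at most $\eta\Omega$. So it is feasible. Its value is at least $V^*-8\epsilon G$ as before, and we rescale $\epsilon$. ∎

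### A.4 The adversarial problem with many tiers

**Proof of Theorem 2.5.** Enumerate $V$ as in Step 0, and keep all options of Definition A.4. The signature of an option now consists of indicators for all $K$ bands, together with $\lfloor x_js/u\rfloor$ and $\lfloor n\omega/(\epsilon\Omega)\rfloor$. Selections have $(n^K/\epsilon)^{O(1)}$ possible signatures.

Assign each tier to a node such that the tier is a union of leaf sets of children of that node. Call a selection for the leaves below a node $v$ *valid* if it satisfies the budgets of all tiers assigned to $v$ or to its descendants. For each node and each signature, we store a valid selection of smallest total shortfall, if one exists.

At a leaf we inspect the options. At an internal node we try all combinations of stored selections of the children, and test the tiers assigned to that node. To see that this suffices, take any valid selection for $v$, and replace its part below each child by the stored selection with the same signature. This preserves the signature and does not increase the total shortfall below any child. So it also preserves validity. The total time is $(n^K/\epsilon)^{O(\kappa)}L^{O(1)}$.

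We output the best selection stored at the root, over all $V$, that satisfies (2)–(5). If there is none, we report infeasibility.

Suppose the problem is feasible. Take the optimal vertex scenario and the number $G^*$ from the proof of Lemma A.2, and let $G^*\le V\le2G^*$. Multiply all errors by $1-\epsilon$, and round by (F1). The result is valid at the root, satisfies (3), and has $\sum_j\omega_j\le(1-\epsilon)\Omega$. Its value is at least $V^*-\epsilon G^*-2nu$.

The stored selection with the same signature has the same counts and satisfies every tier budget. By (F2), its total error is at most $\Omega$, and its value is at least $V^*-\epsilon G^*-3nu\ge V^*-7\epsilon G$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof. ∎
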